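# CAN SPARSE AUTOENCODERS RECOVER FEATURES HOWEVER THEY CO-OCCUR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse autoencoders (SAEs) are meant to return the features superposed in a hidden state, but their objective often prefers a cheaper code. Hierarchy and coupled strengths create such codes. So does encoder depth, which accurate inference in superposition calls for. We show that these failures leave a common trace that can be measured without labels: the code of a mixture of two inputs differs from the mixture of their codes. For nonnegative features with sufficiently variable strengths and an arbitrary law of co-occurrence, we bound the recovery error of every SAE by its excess activation, its reconstruction error and this mixing defect. The bound places no restriction on the width, the encoder or the geometry of the learned decoder. Penalizing the defect therefore makes every near-optimal $L_1$ SAE recover each feature's contribution to any prescribed mean accuracy, at finite penalties. This holds for hierarchies, for features that never occur alone, and for $k$ active features out of $F$ in $O(k\log(F/k))$ dimensions. For independent rare features with arbitrary strength laws, a penalty weight of order $\sqrt k$ suffices, and this order cannot be improved.

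## 1 INTRODUCTION

An SAE writes a hidden state as a nonnegative combination of learned directions. Its use in interpretation assumes that these terms are the features the network superposed (Elhage et al., 2022; Bricken et al., 2023). Learned latents often depart from this picture, for example by absorbing a general feature into a specific one (Chanin et al., 2025).

Anonymous (2027) traces such failures to the objective. If any exact code uses less activation than the generating code, no near-optimal $L_1$ SAE recovers the features, at any width. Cheaper codes exist when co-occurring strengths are often nearly equal, when a child feature implies its parent, and when the encoder has a second layer. That paper also proves recovery, but only for signed, linearly independent factors that sometimes occur alone, and only for one-layer encoders.

This leaves a dilemma. One layer is too weak for exact inference in superposition (O'Neill et al., 2025), while a stronger encoder can compute the cheaper codes. With unrestricted inference and width, the $L_1$ optimum assigns a latent to every ray of the data (Bach et al., 2008; Dorrell, 2026). Recent guarantees avoid this by restricting the learned dictionary and the way features co-occur (Nelson et al., 2026; Peng et al., 2026).

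We ask whether one objective can prefer the features against every encoder, at every width, under every law of co-occurrence. We prove three things.

- **Every saving has a measurable price.** An accurate SAE can undercut the generating code, or match its cost with a different allocation, only by failing to commute with the mixing of two inputs (Theorems 1 and 2).
- **Charging that price gives recovery.** With the mixing defect added to the loss, all near-optimal SAEs recover directions and strengths. A small unrolled encoder attains the required loss (Corollary 3).
- **The price cannot be much lower.** Its dependence on feature frequency is optimal, as is its dependence on sparsity for independent features (Proposition 4).

Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 WHAT RECOVERY MEANS, AND WHAT ONE INPUT CANNOT REVEAL

### 2.1 What a recovered code must match

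Hidden states in $\mathbb R^n$ have the form

$$X=x_0+W\alpha=x_0+\sum_{i=1}^F\alpha_iw_i,\qquad \alpha_i\ge0,\quad\|w_i\|=1 .$$

The offset $x_0$ is fixed and may be unknown. The support $S=\{i:\alpha_i>0\}$ has at most $k$ elements. Put $\bar k=\mathbb E|S|$ and $M_{\rm gen}=\mathbb E\|\alpha\|_1$.

An SAE is a map $f=b+Dg=b+\sum_{j\le K}d_jg_j$ with finite width $K$, unit vectors $d_j$, and any measurable encoder $g:\mathbb R^n\to[0,\infty)^K$. Write

$$M=\mathbb E\|g(X)\|_1,\qquad \mathcal E=\mathbb E\|X-f(X)\|^2 .$$

Assign latent $j$ to a feature $\pi(j)$ whose direction is nearest to $d_j$, and let $H_i=\sum_{\pi(j)=i}g_j$. The *recovery error* is

$$\mathcal R=\sum_i\mathbb E|\alpha_i-H_i(X)|+\sum_j\|d_j-w_{\pi(j)}\|^2\,\mathbb Eg_j(X).\tag{1}$$

By Cauchy–Schwarz, it controls the grouped contribution error of Anonymous (2027):

$$\sum_i\mathbb E\Big\|\alpha_iw_i-\sum_{\pi(j)=i}d_jg_j(X)\Big\|\le\mathcal R+\sqrt{M\mathcal R}.$$

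Their activation budget takes the form $\mathcal R\ge|M_{\rm gen}-M|$. Our theorems bound $\mathcal R$ from the other side.

### 2.2 What a second input adds

Take orthonormal features with binary strengths and $x_0=0$. For each nonempty support $S$ and each $i\in S$, create a latent with direction $\frac2{|S|}\sum_{l\in S}w_l-w_i$. Let it equal one when the support is exactly $S$, and zero otherwise.

On every input this code reconstructs exactly, using $|S|$ orthonormal directions with unit activations. Any per-input loss built from reconstruction, activation values and angles between active decoders therefore ties it with the generating code. Yet its directions have cosine at most $2/|S|$ with every feature.

The generating code has one further property: it commutes with mixing. Let $X'$ be an independent copy of $X$. Independently, let $U$ equal $1/2$ with probability $1/2$ and otherwise be uniform on $[0,1]$. The *mixing defect* is

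$$\Delta=\mathbb E\big\|g\big(UX+(1-U)X'\big)-Ug(X)-(1-U)g(X')\big\|_1 .\tag{2}$$

Estimating it takes one additional encoder evaluation per pair and no labels.

## 3 WHAT MUST A CHEAPER CODE PAY?

Both theorems establish an inequality of the form

$$c\,\mathcal R\;\le\;M-M_{\rm gen}+C\sqrt{\bar k\,\mathcal E}+\Gamma\Delta+\epsilon\,(M+M_{\rm gen}).\tag{3}$$

### 3.1 When features co-occur arbitrarily

Two features that always appear together in a fixed ratio form a single direction, so the strengths must vary in some way. We let an arbitrary context set the support and the scales, and require variation around those scales.

**Assumption A.**

1. *Context.* $\alpha_i=A_i\xi_i$, where $A$ is any random vector with at most $k$ nonzero entries, each in $[1,\Lambda]$. Every feature that occurs does so with probability at least $p$.
2. *Variation.* Given $A$, the vector $(\xi_i)_{i\in S}$ has a density between $B^{-1}$ and $B$ times $\prod_{i\in S}\rho(\xi_i)$. Here $\rho$ is a probability density of bounded variation with mean one, whose support has endpoints $0$ and $h$ with $2B<h<\infty$.
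3. *Geometry.* $\|w_i-w_l\|\ge\delta>0$ for $i\ne l$, and $\|W_S\|_{\rm op}\le L$ almost surely.

The law of $A$ may encode hierarchies of any depth, groups that always occur together, and tied scales. The restricted isometry property gives absolute values of $\delta$ and $L$. The bound $L\le\sqrt k$ holds for every dictionary.

**Theorem 1 (Savings require a mixing defect).** *Under Assumption A there are $c,C>0$, depending only on $(\rho,B,\delta,L)$, such that for every $\epsilon\in(0,1)$, every SAE satisfies (3) with*

$$\Gamma=C_\epsilon\,\frac{k^2\Lambda^4}{p},\qquad C_\epsilon=C\epsilon^{-2}\Big(\int_0^{c\epsilon}\rho\Big)^{-3/2}.$$

The proof has two steps. When two inputs share a feature, their mixture does not reveal how much of it came from each. A code with small defect must therefore have the same slope along that feature in every context, which makes it nearly affine in the unobserved strengths. Among affine codes, nonnegativity then makes the generating allocation the cheapest.

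**Wider classes of sources.** Appendix B.4 extends the result to unbounded scales and arbitrarily rare features. This covers exponential strengths and the one-sided version of the coupled law of Anonymous (2027). It also removes the condition $h>2B$ when $x_0$ is known, at a cost exponential in $k$.

### 3.2 When features are independent

For independent features, a mixture also hides which input supplied each feature. No variation in strength is then needed, and the weight no longer depends on frequency.

**Assumption B.** The vector $\alpha$ has independent, nonnegative, integrable entries, conditioned on at most $k$ being nonzero. Before conditioning, $p_i=\Pr(\alpha_i>0)\le q\le1/2$, and $k\ge4\sum_ip_i+6\log(1/q)$. Every set $J$ of at most $k+1$ columns has $\|W_J\|_{\rm op}^2\le1+\delta_0$.

**Theorem 2 (Independent features).** *There are absolute constants $\delta_0,c,C>0$ such that, under Assumption B, every SAE satisfies (3) with*

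$$\Gamma=C\sqrt k,\qquad\epsilon=Cq\sqrt{\log(1/q)}.$$

*This remains true if $X$ contains additive noise independent of $\alpha$.*

Binary strengths are allowed. These are the sources on which both $L_1$ and count penalties prefer one latent per event.

### 3.3 What the penalized objective learns

For $\lambda>0$ and $\gamma\ge0$, consider

$$\mathcal L=\tfrac12\mathcal E+\lambda(M+\gamma\Delta).\tag{4}$$

The usual $L_1$ objective is the case $\gamma=0$.

**Corollary 3 (Recovery at every width and depth).** *Take the assumptions and constants of either theorem. Every SAE with $\mathcal L\le(1+\tau)\lambda M_{\rm gen}$, where $0\le\tau\le1$, satisfies*

$$\mathcal R\le C\big[(\epsilon+\tau)M_{\rm gen}+\lambda\bar k+(\Gamma-\gamma)_+\Delta\big].\tag{5}$$

*Without noise, this loss is attainable:*

1. *If every $4k$ columns of $W$ are linearly independent, a width-$F$ SAE attains $\tau=0$.*
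2. *If $W$ has restricted isometry constant at most $1/4$ at order $6k$ and $\mathbb E\|\alpha\|^2<\infty$, an encoder with $r$ hard-thresholding layers attains a value of $\tau$ that decays geometrically in $r$.*

Suppose $\gamma\ge\Gamma$ and the class of SAEs contains one of these. Then every near-optimal member recovers the features, whatever else the class contains. Under Assumption A the relative error $\mathcal R/M_{\rm gen}$ is $O(\epsilon+\tau+\lambda)$.

Generic directions satisfy the first condition at $n=4k$. Independent uniform directions satisfy the second with high probability once $n\ge Ck\log(eF/k)$ (Vershynin, 2012).

**What an observer can check.** With $\gamma=0$, inequality (5) concerns ordinary SAEs. At small $\lambda$, if an SAE beats the generating code and fails to recover, its failure must appear in $\Delta$. Reconstruction error has no such property.

## 4 WHICH REQUIREMENTS ARE NECESSARY?

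**Proposition 4 (Smaller weights fail).** *For all large $k$ and every $\lambda>0$, there are sources with orthonormal features on which every SAE within $\lambda M_{\rm gen}/4$ of the infimum of (4) has $\mathcal R\ge M_{\rm gen}/2$:*

1. *under Assumption B, whenever $\gamma\le c\sqrt k$;*
2. *under Assumption A, with $1/p$ any positive integer, whenever $\gamma\le c\sqrt k/p$.*

The weight in Theorem 2 and the factor $1/p$ in Theorem 1 are thus optimal up to constants. We do not know the best power of $k$ in Theorem 1.

**The range of the strengths.** For $B=1$, both endpoint conditions are necessary. Take one feature that is always present, with $A=1$. If the support of $\rho$ starts at $l>0$, the response $\xi-l$ reconstructs exactly with a bias, has no defect, and saves $l$. If $h\le2$, the response $h-\xi$ on direction $-w$ also reconstructs exactly without defect, and costs at most $M_{\rm gen}$. Each violates (3) for small $\epsilon$.

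**Scope.** The results concern population objectives. We do not prove that training reaches the loss in Corollary 3, and we report no experiments. Theorem 1 assumes noiseless data, and its constants can be large. Antipodal features cancel in mixtures, so they fall outside the attainability conditions.

## 5 CONCLUSION

On the sources studied here, absorption, merging and event latents have a common cause. They save activation by making a feature's code depend on what accompanies it, and mixing two inputs exposes that dependence. Once it is charged, recovery no longer relies on a weak encoder, a correctly chosen width or a favorable law of co-occurrence. The encoder can then be as strong as inference requires.

## A RELATION TO PRIOR WORK

**Recovery guarantees.** The contribution target and the strategy of certifying one latent at a time come from Anonymous (2027). Their certificate uses singleton inputs and the shape of a ReLU. Ours use neither, but they rely on the additional term in (4).

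Peng et al. (2026) prove recovery in superposition, including for undersized dictionaries, which we do not treat. They require the learned dictionary to have the generating sparsity level and a lower restricted isometry bound. They recover directions when no feature implies another, and firing patterns for parent–child families. Nelson et al. (2026) prove that two accurate SAEs agree when both have approximately isometric decoders and sufficiently rich supports. Theorem 1 assumes nothing about the learned decoder beyond unit columns, and it recovers directions and strengths within hierarchies.

Other work also changes the objective. Sun & Huang (2025) combine $L_1$ with a volume term, and Jin et al. (2026) regularize the use of latents across a batch. To our knowledge, no earlier guarantee allows unrestricted width, unrestricted encoders, superposition and arbitrary co-occurrence together.

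**Borrowed ideas.** The defect (2) is an $L_1$ form of interpolation consistency (Verma et al., 2019), which builds on mixup (Zhang et al., 2018). Deducing global linearity from tests on pairs follows the pattern of Blum et al. (1993). That a sum hides the origin of its components underlies mixture invariant training (Wisdom et al., 2020).

Identification through nonnegativity is classical (Donoho & Stodden, 2003), and Dorrell et al. (2026) characterize it for affine autoencoders. Here affinity is a conclusion, and it holds in the $F$ latent coordinates. The estimate for sums of signs in Appendix C is in the spirit of Friedgut et al. (2002).

## B ARBITRARY CO-OCCURRENCE

In all proofs we may assume that $M$, $\mathcal E$ and $\Delta$ are finite. In this appendix, constants depend only on $(\rho,B,\delta,L)$ and may change between lines.

### B.1 A small defect makes the code affine in the strengths

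**Lemma B.1 (Linearization).** *There are $T\in\mathbb R^{K\times F}$, $t_0\in\mathbb R^K$ and a function $r(A)$ such that*

$$e_1:=\mathbb E\|g(X)-T\alpha-r(A)\|_1\le\frac{Ck\Lambda^4}p\Delta,\qquad e_2:=\mathbb E\|g(X)-T\alpha-t_0\|_1\le\frac{Ck^2\Lambda^4}p\Delta .$$

*Proof.* Both sides add over latents, so let $g$ be scalar. Replacing the conditional law of $\xi$ by the product law changes each expectation by a factor of at most $B^2$, so assume $B=1$. Write $g(z)$ for $g(x_0+Wz)$, and define

$$\partial(z,z',s)=\Big|(1+s)\,g\Big(\frac{z+sz'}{1+s}\Big)-g(z)-s\,g(z')\Big| .$$

Substituting $U=1/(1+s)$ in the uniform part of (2) gives

$$\mathbb E\int_0^{s_0}\partial(\alpha,\alpha',s)\,ds\le2(1+s_0)^3\Delta .\tag{B.1}$$

*Each feature has one slope.* Fix a feature $i$ that occurs. Obtain $\tilde\alpha$ from $\alpha$ by resampling $\xi_i$. Independently, draw an input conditioned to contain $i$. Form $\alpha^-$ and $\alpha^+$ from it by resampling its $i$th factor conditionally on $\xi\le1$ and on $\xi\ge(1+h)/2$, respectively.

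The law of each of $\alpha^\pm$ is at most $C/p$ times the law of $\alpha'$. The gap $\alpha^+_i-\alpha^-_i$ lies in $[(h-1)/2,\Lambda h]$. Put

$$\hat t=\frac{g(\alpha^+)-g(\alpha^-)}{\alpha_i^+-\alpha_i^-},\qquad t_i=\mathbb E\hat t,\qquad s=\frac{\tilde\alpha_i-\alpha_i}{\alpha_i^+-\alpha_i^-}.$$

For features that never occur, set $t_i=0$.

On the event $\tilde\alpha_i>\alpha_i$ we have $0<s\le C\Lambda$ and $\alpha+s\alpha^+=\tilde\alpha+s\alpha^-$. The two pairs produce the same mixture, so

$$|g(\tilde\alpha)-g(\alpha)-(\tilde\alpha_i-\alpha_i)\hat t\,|\le\partial(\alpha,\alpha^+,s)+\partial(\tilde\alpha,\alpha^-,s).$$

On $i\in S$, given everything except $\tilde\xi_i$, the variable $s$ has density at most $\Lambda h\|\rho\|_\infty$. The same holds given everything except $\xi_i$. Use the first fact for the first term on the right and the second fact for the second.

The slope $\hat t$ is independent of $(\alpha,\tilde\alpha)$, so Jensen's inequality replaces it by $t_i$. The event $\tilde\alpha_i<\alpha_i$ is symmetric. With $\psi(z)=g(z)-t^\top z$, we obtain

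$$\mathbb E|\psi(\tilde\alpha)-\psi(\alpha)|\le\frac{C\Lambda}p\,\mathbb E\Big[\mathbf 1_{i\in S}\int_0^{C\Lambda}\partial(\alpha,\alpha',s)\,ds\Big].$$

Let $r(A)=\mathbb E[\psi(\alpha)\mid A]$. Resampling the factors one at a time bounds $e_1$ by the sum over $i$ of the left side. Since $|S|\le k$, inequality (B.1) gives the first claim.

*All contexts have one intercept.* Let $Z_u=u\alpha+(1-u)\alpha'$ and $r_u=ur(A)+(1-u)r(A')$. The functions $\psi$ and $g$ have the same defect, so

$$\int_0^1\mathbb E|\psi(Z_u)-r_u|\,du\le2\Delta+e_1 .$$

The density of $\log\xi$ has bounded variation. Hence $u\xi$ and $u'\xi$ are within total variation $C|u-u'|$ for $u,u'\in[1/4,3/4]$.

Take $\eta=c/k\le1/4$ and $u\in[1/4,1/2]$. Given $A$ and $A'$, at most $2k$ independent factors enter $Z_u$, so the laws of $Z_u$ and $Z_{u+\eta}$ share mass at least $1/2$. The triangle inequality on that shared mass gives

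$$\mathbb E|\psi(Z_u)-r_u|+\mathbb E|\psi(Z_{u+\eta})-r_{u+\eta}|\ge\tfrac\eta2\,\mathbb E|r(A)-r(A')| .$$

Integrating over $u$ yields $\mathbb E|r(A)-r(A')|\le Ck(\Delta+e_1)$. Take $t_0=\mathbb Er(A)$. □

### B.2 A certificate for nearly nonnegative affine responses

In this subsection $A$ is fixed and expectations are conditional on it. Let $m_i=\mathbb E\xi_i\in[1/B,B]$.

For an affine function $V=v_0+\sum_{i\in S}v_i\xi_i$ with values in a Euclidean space,

$$\Big(\sum_{i\in S}\|v_i\|^2\Big)^{1/2}+\|V\|_{L^4}\le C\|V\|_{L^1}.\tag{B.2}$$

Under the product law, expanding the fourth moment gives $\|V\|_{L^4}\le C\|V\|_{L^2}$. Interpolation then gives $\|V\|_{L^2}\le C\|V\|_{L^1}$, and the variance controls the slopes. The density bounds transfer (B.2) to the actual law.

The density bounds also give $\mathbb E(\sum_iv_i(\xi_i-1))^2\le C\sum_iv_i^2$ for scalars $v_i$. Therefore

$$\|m-\mathbf 1\|_2\le C,\qquad\mathbb E\Big|\sum_{i\in S}v_i(\xi_i-m_i)\Big|\le C\Big(\sum_{i\in S}v_i^2\Big)^{1/2} .\tag{B.3}$$

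**Lemma B.2 (Row certificate).** *Let $d$ be a unit vector with nearest feature $\pi$, and put $\theta_i=d^\top w_i$. Let $Y=v_0+\sum_{i\in S}v_i\xi_i$ be scalar, with mean $y$ and negative part $Y_-$. Put $a_i=v_im_i$ for $i\in S$ and $a_i=0$ otherwise, and let $a'=(a_i)_{i\ne\pi}$. Then*

$$c\big[\,|y-a_\pi|+\|a'\|_2+(1-\theta_\pi)|a_\pi|\,\big]\le y-\sum_i\theta_ia_i+\epsilon\,\mathbb E|Y|+C_\epsilon\,\mathbb EY_- .\tag{B.4}$$

*Proof. The means can be moved by reweighting.* Let $h'=(2B+h)/2$, and fix a constant $c_0\le1/2$. Call $z\in(0,h']^S$ admissible if $\|z-\mathbf 1\|_2\le C$, $z_i\ge c_0$ for $i\ne\pi$, and $z_\pi\ge c_0\epsilon$ when $\pi\in S$. We claim that every admissible $z$ satisfies

$$v_0+\sum_{i\in S}v_iz_i\ge-\epsilon\,\mathbb E|Y|-C_\epsilon\,\mathbb EY_- .\tag{B.5}$$

Work under the product law, with expectation $\mathbb E_0$. If $z_i\ge1$, let $G_i=\{\xi_i\ge h'\}$. Otherwise let $G_i=\{\xi_i\le c_0\}$, with $c_0\epsilon$ in place of $c_0$ for $i=\pi$. Set

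$$\omega_i=1-s_i+s_i\frac{\mathbf 1_{G_i}}{\Pr(G_i)},\qquad s_i=\frac{z_i-1}{\mathbb E_0[\xi_i\mid G_i]-1}.$$

Then $0\le s_i\le\min(1,2|z_i-1|)$. Moreover $\mathbb E_0\omega_i=1$, $\mathbb E_0\omega_i\xi_i=z_i$ and $\mathbb E_0\omega_i^2\le1+s_i^2/\Pr(G_i)$.

The product $\omega=\prod_i\omega_i$ is nonnegative. Because $\|z-\mathbf 1\|_2\le C$, it satisfies $\mathbb E_0\omega^2\le C/\int_0^{c_0\epsilon}\rho$. By Hölder's inequality,

$$v_0+\sum_iv_iz_i=\mathbb E_0\omega Y\ge-\|\omega\|_{L^2}\|Y_-\|_{L^1}^{1/3}\|Y\|_{L^4}^{2/3}.$$

Now (B.2), Young's inequality and the density bounds give (B.5).

*Choosing the means.* Let $\varsigma=\operatorname{sgn}(y-a_\pi)$, $\varsigma'=\operatorname{sgn}a_\pi$ and $\nu=a'/\|a'\|_2$, with $\nu=0$ if $a'=0$. For a small constant $\beta$, define on $S$

$$z_i=m_i\Big(1-\frac{\theta_i+\beta\nu_i}{1-\beta\varsigma}\Big)\quad(i\ne\pi),\qquad z_\pi=m_\pi\,\frac{(1-\theta_\pi)(1-\beta\varsigma')+\epsilon}{1-\beta\varsigma}.$$

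We may assume $\epsilon\le\beta$. For $i\ne\pi$ we have $\|d-w_i\|\ge\delta/2$, so $1-\theta_i\ge\delta^2/8$. Choose $\beta\le\delta^2/32$ with $B(2+3\beta)/(1-\beta)\le h'$. The coordinate bounds on $z$ then hold for a suitable $c_0$. Also $\|z-\mathbf 1\|_2\le C$, by (B.3) and $\|\theta_S\|_2\le L$. So $z$ is admissible.

Since $y=v_0+\sum_ia_i$, direct substitution gives

$$(1-\beta\varsigma)\Big(v_0+\sum_iv_iz_i\Big)=y-\sum_i\theta_ia_i-\beta\big[|y-a_\pi|+\|a'\|_2+(1-\theta_\pi)|a_\pi|\big]+\epsilon a_\pi .$$

Apply (B.5), use $|a_\pi|\le C\,\mathbb E|Y|$ from (B.2), and rescale $\epsilon$. □

### B.3 Proof of Theorem 1

Take $T,t_0,r$ from Lemma B.1. Put $\mu_i=\mathbb E\alpha_i$ and $\theta_{ji}=d_j^\top w_i$, and define

$$\hat w_i=\sum_jT_{ji}d_j,\qquad Q=\sum_i\mu_i\|w_i-\hat w_i\| .$$

*Reconstruction fixes the decoded slopes.* Given $A$, the vector $V=X-b-D(T\alpha+r(A))$ is affine in $\xi$, with slopes $A_i(w_i-\hat w_i)$. It satisfies

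$$\|V\|\le\|X-f(X)\|+\|g(X)-T\alpha-r(A)\|_1 .$$

By Cauchy–Schwarz and (B.2),

$$Q\le C\,\mathbb E\big[\sqrt{|S|}\,\|V\|\big]\le C\sqrt{\bar k\mathcal E}+C\sqrt k\,e_1 .\tag{B.6}$$

*Summing the certificates.* Apply Lemma B.2 to $d_j$ and $Y_j=(t_0+T\alpha)_j$. Its coefficients $a_{ji}=T_{ji}A_im_i$ satisfy $\mathbb Ea_{ji}=T_{ji}\mu_i$ and $\mathbb E|a_{ji}|=|T_{ji}|\mu_i$.

Let $N$ be the bracket in (B.4), summed over $j$ and averaged over $A$. Because $g\ge0$, we have $\sum_j\mathbb E(Y_j)_-\le e_2$. We also have $\sum_j\mathbb E|Y_j|\le M+e_2$ and

$$\sum_{j,i}\theta_{ji}T_{ji}\mu_i=\sum_i\mu_i\,w_i^\top\hat w_i\ge M_{\rm gen}-Q .$$

Hence

$$cN\le M-M_{\rm gen}+Q+\epsilon M+C_\epsilon e_2 .\tag{B.7}$$

*From the certificate to recovery.* By (B.3),

$$\sum_j\mathbb E\big|g_j(X)-T_{j\pi(j)}\alpha_{\pi(j)}\big|\le e_2+CN.\tag{B.8}$$

Since $\|d_j-w_{\pi(j)}\|^2=2(1-\theta_{j\pi(j)})\le4$, the second sum in (1) is at most $2N+4(e_2+CN)$.

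For the first sum, let $\bar T_i=\sum_{\pi(j)=i}T_{ji}$. Then

$$1-\bar T_i=w_i^\top(w_i-\hat w_i)-\sum_{\pi(j)=i}(1-\theta_{ji})T_{ji}+\sum_{\pi(j)\ne i}\theta_{ji}T_{ji}.$$

For every $A$ we have $\sum_{i\ne\pi(j)}|\theta_{ji}a_{ji}|\le L\|a_j'\|_2$. It follows that $\sum_i\mu_i|1-\bar T_i|\le Q+(1+L)N$.

Together with (B.8), this gives $\mathcal R\le C(N+Q+e_2)$. Substituting (B.6), (B.7) and Lemma B.1 proves (3). □

### B.4 Wider classes of sources

**Unbounded scales and rare features.** Let $G$ be an event determined by $A$, with $\Pr(G)\ge1/2$. Suppose Assumption A holds conditionally on $G$, after a change of units. Then (3) holds with weight $2\Gamma$ and the additional term $2\,\mathbb E[\|\alpha\|_1\mathbf 1_{G^c}]$.

To see this, multiply the conditional inequality by $\Pr(G)$, noting that the conditional defect is at most $\Delta/\Pr(G)^2$. On $G^c$, the integrand of (1) is at most $\|\alpha\|_1+5\|g(X)\|_1$. Take $c\le1/5$ and add the two parts.

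For any integrable $A$, truncating the scales makes the additional term arbitrarily small. So every accuracy is reached at some finite weight.

For example, a unit exponential is the product of independent variables $\mathrm{Gamma}(h)/h$ and $h\,\mathrm{Beta}(1,h-1)$. Suppose that, given $S$, the strengths have a density within a factor $B_0$ of independent exponentials. Reweighting this representation gives the variation condition with $B=B_0^2$ and any $h>2B_0^2$. The nearby-quantile mixture of Anonymous (2027) has such a density.

**A known origin.** Suppose $g(x_0)=0$ and $\Pr(S=\varnothing)\ge1/2$. The latter can be arranged by adding $x_0$ to the data. Then $h>2B$ can be dropped, and $C_\epsilon$ grows by a factor $e^{O(k)}$.

Indeed, Lemma B.1 does not use that condition. The empty input gives $\|t_0\|_1\le2e_2$, so we may take $t_0=0$ at the cost of tripling $e_2$. In Lemma B.2 we then have $v_0=0$. Choose $\beta$ so that $z_i\le3B$, and apply the reweighting to $z/(3B)$. This vector needs no upward tilt and lies within $\sqrt k$ of $\mathbf 1$.

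This covers all densities bounded above and below on a cube, which is the strength model of Peng et al. (2026), under any law of supports.

## C INDEPENDENT FEATURES

We prove Theorem 2. All constants are absolute, and $\Delta_j$ denotes the defect of latent $j$.

**What the midpoint hides.** Define

$$Z=\tfrac12(X+X'),\qquad G=\{|S|+|S'|\le k\},\qquad\sigma_i=\mathbf 1_G(\mathbf 1_{i\in S}-\mathbf 1_{i\in S'}),\qquad I_i=\mathbf 1\{\sigma_i=1\}.$$

Conditioning on the support size cannot raise an occurrence probability, so $\Pr(i\in S)\le q$.

Before conditioning, $|S\setminus\{i\}|+|S'|$ is independent of $\alpha_i$ and has mean at most $k/2$. By Chernoff's bound, it is below $k$ with probability at least $1-e^{-k/6}\ge1-q$. That event implies $G$ and both conditioning events, so conditioning only raises its probability. Therefore

$$\mathbb E\sum_i\alpha_i(1-I_i)\le2qM_{\rm gen}.\tag{C.1}$$

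Let $\mathcal F$ be generated by the unordered pairs $\{\alpha_i,\alpha_i'\}$ and the sum of the two noise vectors. It determines $Z$, $G$ and $J=\{i:\sigma_i\ne0\}$. On $G$, exchanging $\alpha_i$ and $\alpha_i'$ for a single $i$ preserves the law. Given $\mathcal F$, the variables $\sigma_i$ for $i\in J$ are thus independent uniform signs.

Suppose $\Psi$ is determined by $\mathcal F$ and $\sigma$, is even in $\sigma$, and satisfies $|\Psi|\le C\sqrt k$. With $\bar\Psi=\mathbb E[\Psi\mid\mathcal F]$,

$$\mathbb E[g_j(X)\Psi]\le\mathbb E[g_j(X)\bar\Psi]+C\sqrt k\,\Delta_j .\tag{C.2}$$

Indeed, exchanging the two inputs preserves $\Psi-\bar\Psi$. In $\mathbb E[g_j(X)(\Psi-\bar\Psi)]$ we may therefore replace $g_j(X)$ by the average of $g_j(X)$ and $g_j(X')$. Replacing that average by $g_j(Z)$ costs at most $C\sqrt k\Delta_j$ and makes the expectation zero.

**The test field.** For a small constant $\beta>0$, let

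$$\zeta_i=\operatorname{sgn}\big(\alpha_i+\alpha_i'-2H_i(Z)\big),\qquad\phi=\sum_i(1+\beta\zeta_i)\sigma_iw_i .$$

Each $\zeta_i$ is $\mathcal F$-measurable. Exchanging single pairs gives $\mathbb E\phi=0$ and $\mathbb E\|\phi\|^2\le C\bar k$. It also removes the noise and all cross terms from $\mathbb E\phi^\top X$. Hence

$$\sum_j\mathbb E[g_j(X)\,\phi^\top d_j]=\mathbb E\phi^\top f(X)\ge\mathbb E\sum_i(1+\beta\zeta_i)\alpha_iI_i-C\sqrt{\bar k\mathcal E}.\tag{C.3}$$

We bound each term on the left. Fix $j$, and write $V=\phi^\top d_j$, $\theta_i=w_i^\top d_j$ and $\pi=\pi(j)$.

**Decoders far from every feature line.** Suppose $\max_i|\theta_i|\le.99$. Condition on $\mathcal F$, and put $V_0=\sum_{i\in J}\sigma_i\theta_i$. Let $v=\mathbb EV_0^2\le1+\delta_0$ and $a=\mathbb E|V_0|$.

If $v\le.99$, then $a\le.995$. Otherwise,

$$\operatorname{Var}(V_0^2)=2\Big(v^2-\sum_{i\in J}\theta_i^4\Big)\ge2v(v-.99^2)\ge c .$$

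Cauchy–Schwarz and Khintchine's inequality give

$$\operatorname{Var}(V_0^2)\le\mathbb E\big[\,\big||V_0|-a\big|\,(|V_0|+a)^3\big]\le C\sqrt{v-a^2}.$$

Thus $a^2\le1+\delta_0-c$. Also $\mathbb E|V-V_0|\le2\beta$. There is therefore an absolute $c_1>0$ such that $\mathbb E[|V|\mid\mathcal F]\le1-c_1$ for all sufficiently small $\delta_0$ and $\beta$. Applying (C.2) to $\Psi=|V|$ gives

$$\mathbb E[g_j(X)V]\le(1-c_1)\,\mathbb Eg_j(X)+C\sqrt k\Delta_j .$$

**Decoders near a feature line.** Suppose $|\theta_l|>.99$, and write $V=(1+\beta\zeta_l)\sigma_l\theta_l+V'$. The operator norm bound on $J\cup\{l\}$ shows that $V'$ has conditional variance at most $1/4$.

Let $t=\sqrt{\log(1/q)}$, and take the even function

$$\Psi=\sigma_lV'+\mathbf 1_{\sigma_l=0}|V'|+2(|V'|-t)_+ .$$

Independence and Hoeffding's inequality give $\bar\Psi\le\frac12(1-I_l)+2q$. Checking the three values of $\sigma_l$ gives

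$$V\le(1+\beta\zeta_l)\theta_lI_l+(2+2t)\mathbf 1_{l\in S'}+\Psi .$$

The event $l\in S'$ is independent of $X$ and has probability at most $q$. With $\epsilon=Cqt$, inequality (C.2) gives

$$\mathbb E[g_j(X)V]\le\mathbb E\Big[g_j(X)\big\{(1+\beta\zeta_l)\theta_lI_l+\tfrac12(1-I_l)+\epsilon\big\}\Big]+C\sqrt k\Delta_j .$$

If $\theta_l<0$, the braces are at most $1/2+\epsilon$. If $\theta_l>0$, then $l=\pi$ and $\theta_l=1-\frac12\|d_j-w_\pi\|^2$.

**Summing the rows.** Choose $\beta$ and $c_2>0$ with $\beta+5c_2\le\min(c_1,1/2)$. In every case,

$$\mathbb E[g_j(X)V]\le\mathbb E\Big[g_j(X)\big\{1+\epsilon+\beta\zeta_\pi I_\pi-c_2(1-I_\pi)-c_2\|d_j-w_\pi\|^2\big\}\Big]+C\sqrt k\Delta_j .$$

Let $\mathcal R_{\rm dir}$ be the second sum in (1). Summing over $j$ and using (C.1) and (C.3),

$$\begin{aligned}&\beta\,\mathbb E\sum_i\zeta_iI_i\big(\alpha_i-H_i(X)\big)+c_2\,\mathbb E\sum_i(1-I_i)H_i(X)+c_2\mathcal R_{\rm dir}\\&\qquad\le M-M_{\rm gen}+\epsilon(M+M_{\rm gen})+C\sqrt{\bar k\mathcal E}+C\sqrt k\Delta .\end{aligned}$$

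When $I_i=1$ we have $\alpha_i'=0$, so

$$\zeta_i\big(\alpha_i-H_i(X)\big)\ge|\alpha_i-H_i(X)|-2\,|2H_i(Z)-H_i(X)| .$$

By independence of the two inputs,

$$\mathbb E\sum_iI_i\,|2H_i(Z)-H_i(X)|\le\mathbb E\sum_i\mathbf 1_{i\in S}H_i(X')+4\Delta\le qM+4\Delta .$$

When $I_i=0$, use $|\alpha_i-H_i(X)|\le\alpha_i+H_i(X)$ and (C.1). Enlarging the constants proves (3). □

## D THE PENALIZED OBJECTIVE

**Proof of Corollary 3.** The loss bound gives $M\le2M_{\rm gen}$ and

$$M-M_{\rm gen}+\frac{\mathcal E}{2\lambda}+\gamma\Delta\le\tau M_{\rm gen}.$$

Substitute $C\sqrt{\bar k\mathcal E}\le\mathcal E/(2\lambda)+C^2\lambda\bar k/2$ into (3) to obtain (5).

For attainability, take $D=W$ and $b=x_0$. Every input and every mixture has the form $x_0+Wz$, with $z\ge0$ and at most $2k$ nonzero entries. If every $4k$ columns are independent, this $z$ is unique. The encoder that returns it, and returns zero elsewhere, has $\mathcal E=\Delta=0$ and $M=M_{\rm gen}$.

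For the second claim, start from $z^0=0$. Let $z^{r+1}$ keep the $2k$ entries of largest magnitude in $z^r+W^\top(x-x_0-Wz^r)$. For a $2k$-sparse target $z$, iterative hard thresholding satisfies $\|z^{r+1}-z\|\le2\delta_{6k}\|z^r-z\|$, where $\delta_{6k}$ is the restricted isometry constant (Foucart & Rauhut, 2013, Section 6.3).

The output $(z^r)_+$ therefore has a $4k$-sparse error of norm at most $2^{-r}\|z\|$. It follows that

$$M\le(1+2^{1-r}\sqrt k)M_{\rm gen},\qquad\Delta\le2^{2-r}\sqrt k\,M_{\rm gen},\qquad\mathcal E\le2\cdot4^{-r}\,\mathbb E\|\alpha\|^2 .$$

These bounds give the geometric decay. □

**Proof of Proposition 4.** Let $x_0=0$. It suffices to show $\inf\mathcal L\le\lambda M_{\rm gen}/4$. Every SAE in the statement then has $M\le M_{\rm gen}/2$, and $\mathcal R\ge M_{\rm gen}-M$.

We use the radial code of Bach et al. (2008). Take a fine finite net of the unit sphere as decoder, and place activation $\|x\|$ on the point nearest to $x/\|x\|$. This encoder is positively homogeneous, and $\mathcal E$ is arbitrarily small. Its defect on a pair is at most $2U\|X\|+2(1-U)\|X'\|$.

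For the first claim, take binary strengths under Assumption B with $\sum_ip_i=k/8$. Then $M_{\rm gen}\ge k/16$, while $M+\gamma\Delta\le(1+2\gamma)\sqrt k$.

For the second, take $1/p$ disjoint blocks of $k$ features. Each input activates one uniformly chosen block, with $A_i=1$ and $B=1$, so $M_{\rm gen}=k$. Apply the radial code separately in each block. By homogeneity, the defect vanishes unless both inputs use the same block. Hence $M+\gamma\Delta\le(1+2\gamma p)h\sqrt k$.

In both cases the cost is at most $M_{\rm gen}/4$ for the stated weights and large $k$. □
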